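# The Optimal Speed-Up for the Time Dependent Rural Postman Problem on Two-Way Networks with Few Rush Hours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, in the Rural Postman Problem with Time Dependent Travel Times, the travel time of each arc varies by a factor of at most $\lambda$. The known guarantees ignore time dependence and lose a factor proportional to $\lambda$. This paper asks how much faster a postman, who may wait, must drive so that a tour found in polynomial time returns no later than the optimal one. We consider two-way networks whose horizon consists of $P$ phases, in each of which no arc gets faster or no arc gets slower. For fixed $P$ and $\lambda$, a speed-up of $O(\log(P\lambda))$ suffices, whatever the number of arcs and time intervals. Unless $\mathcal P=\mathcal{NP}$, a speed-up of $\Omega(\log\lambda)$ is necessary even with one phase, and $\Omega(\lambda)$ is necessary when the number of phases is unbounded. For general directed networks with a fixed number $H$ of common time intervals, $O(H)$ postmen at normal speed can match the optimal tour, and this order is also tight.

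**Keywords:** Time Dependent, Rural Postman Problem, Speed Augmentation, Approximation Algorithms, Hardness of Approximation.

## 1 Introduction

Let $D(V,A)$ be a directed network with a depot $v_0$ and required arcs $A_R\subseteq A$, in which an arc $a$ entered at time $t$ takes time $D_a(t)$. The Rural Postman Problem with Time Dependent Travel Times (RPPTDT) asks for a quickest tour from $v_0$ through all of $A_R$. The case $A_R=A$ is the time dependent Chinese Postman Problem.

Tan and Sun [1] introduced the RPPTDT, motivated by scheduling with time dependent processing times [2]. They gave an integer program for step functions and a cutting plane heuristic, without a worst-case guarantee. The later guarantees for complete tours that we know of come from solving a time independent problem. If each travel time varies by a factor of at most $\lambda$, a static $\alpha$-approximation is an $\alpha\lambda$-approximation [3]. Cordeau et al. [4] and Calogiuri et al. [5] obtain bounds of this kind after removing a congestion pattern common to all arcs. Without a bound on $\lambda$, no constant ratio is possible [3]. Fomin and Lingas [6] do better for time dependent orienteering with a bounded ratio of travel times, but their tours may omit customers.

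The difficulty is that a small delay can make the postman miss every later fast period. A standard remedy is to give the algorithm a faster server [7]. For routing with time windows, Frederickson and Wittman [8,9] ask how much speed, or how many vehicles, an efficient algorithm needs. We ask the same of the RPPTDT. With constant travel times, the speed-up needed to finish at the optimal time is exactly the approximation ratio. In general, the static solution needs a speed-up of order $\lambda$.

Real travel times rise and fall a few times a day, although different streets are affected at different moments and by different amounts. We show that on two-way networks this alone gives an exponential improvement. If there is a fixed number of rising and falling phases, **the speed-up needed in polynomial time is $\Theta(\log\lambda)$**. Here $\lambda$ is any sufficiently large constant, and the lower bound assumes $\mathcal P\ne\mathcal{NP}$. That bound holds even for the Chinese Postman Problem, which is polynomial when travel times are constant. If the number of phases is unbounded, the static speed-up cannot be improved beyond a constant factor. For directed networks with a fixed number of common intervals, we determine the number of postmen needed, up to a constant factor.

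Section 2 formulates the problem. Section 3 presents the algorithmic results and Sect. 4 the lower bounds. Section 5 returns to scheduling, and Sect. 6 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

The network is strongly connected and $A_R\neq\emptyset$. Loops and parallel arcs are allowed. Each $D_a$ is a step function on $[0,\infty)$ with positive integer values, constant on intervals $[t,t')$ with integer breakpoints. All numbers are written in binary.

A *tour of speed* $\sigma\ge1$ is a closed walk $a_1,\dots,a_r$ from $v_0$ with entry times satisfying
$$t_1\ge0,\qquad t_{i+1}\ge t_i+D_{a_i}(t_i)/\sigma .$$
It *finishes* at time $t_r+D_{a_r}(t_r)/\sigma$. Waiting is thus allowed, as in constraints (10)–(13) of [1]. Earliest arrival times can therefore be computed by Dijkstra's algorithm [10]. We use the following notation.

- $N$ = length of the input.
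- $\mathrm{OPT}$ = earliest finishing time of a tour of speed 1 containing $A_R$. It is an integer.
- $\lambda$ = the *fluctuation*, an integer with $D_a(t)\le\lambda D_a(t')$ for all $a,t,t'$.

A network is *two-way* if its arcs come in opposite pairs with the same travel time function. Such a pair is a *street*, and a loop is its own opposite.

A network has $P$ *phases* if the time axis is divided at integer times into $P$ intervals, each of one of two types. In a *deteriorating* phase all functions $D_a$ are nondecreasing. In an *improving* phase all are nonincreasing. Each arc may have any number of breakpoints of its own within a phase. A day with two rush hours has four phases.

A network has $H$ *common intervals* if all its functions are constant on the same $H$ intervals.

Our objective is the finishing time, whereas the objective (1) of [1] does not charge for waiting. With a single deteriorating phase, waiting never helps and the two objectives agree.

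## 3 Results on Speed-Up and Fleet Size

**Theorem 1.** *For a two-way network with $P$ phases and fluctuation $\lambda\geq2$, one can find a tour of speed $O(\log(P\lambda))$ that contains $A_R$ and finishes by time $\mathrm{OPT}$. The running time is $N^{O(P^2+P\log\lambda)}$, and the implied constants are absolute.*

The proof is in Appendix A. Each phase is cut into zones of geometrically varying lengths. At a constant speed-up, the work of each zone can be moved to a moment when no arc is slower, which makes the zone a static problem.

There may be polynomially many zones, and the shortest ones cannot be neglected. The key step assigns a scale to every required arc, using only $O(P)$ guessed values. After a small change of the optimal tour, all but $P^2$ arcs are serviced in zones of about their own scale. Each scale is then covered greedily with spanning tree prizes, and a dynamic program links the scales. The greedy step uses the analysis of coverage with group budgets due to Chekuri and Kumar [11].

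On one-way streets, a fast postman may be unable to come back and repeat a part of his route. For such networks we use more postmen instead.

**Theorem 2.** *For a directed network with $H$ common intervals and arbitrary fluctuation, one can find in time $N^{O(H)}$ a set of $O(H)$ tours of speed 1 that together contain $A_R$ and all finish by time $\mathrm{OPT}$.*

The proof, in Appendix B, rounds a linear program. It uses the regret distances of [12,13] and a splitting idea from point-to-point orienteering [14].

## 4 Hardness Results

The logarithm in Theorem 1 cannot be avoided, even with several postmen and a much later deadline. Logarithms are to base 2.

**Theorem 3.** *There are constants $\kappa>0$ and $\lambda_0$ such that, for every integer $\lambda\ge\lambda_0$, it is $\mathcal{NP}$-hard to distinguish the following cases, given a network and an integer $T$:*

*(a) $\mathrm{OPT}\le T$;*

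*(b) whenever $k\sigma\le\kappa\log\lambda$, no $k$ tours of speed $\sigma$ together contain $A_R$ and finish by time $\sqrt\lambda\,T$.*

*This holds for two-way networks with one deteriorating phase, fluctuation $\lambda$, $A_R=A$, at most three intervals per arc, and at most $\log\lambda$ common intervals.*

The proof is in Appendix C. The logarithmic hardness of covering with bounded sets is known [15,16], but it does not transfer directly. In a deteriorating network, the streets meant for a later period are already fast, and they offer shortcuts between the sets of the current period. We construct a covering problem whose sets can be arranged in nested trees, so that these shortcuts are harmless. Nested trees also appear, in a different reduction, in the hardness proof of Zhao and Xiao [17] for orienteering with time windows.

Taking $\lambda=2^H$ shows that Theorem 2 is tight up to a constant factor. Taking $k=\sigma=1$ shows that the ratio $\sqrt\lambda$ is unattainable at normal speed, so some extra resource is needed in Theorem 1. The bound on the number of phases is needed as well.

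**Theorem 4.** *There is a constant $\kappa'>0$ such that, for every integer $\lambda\geq 1/\kappa'$, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}\le T$ from the case that no tour of speed $\kappa'\lambda$ contains $A_R$ and finishes by $T$. This holds for two-way networks with fluctuation $\lambda$ and at most five intervals per arc.*

*Proof.* For some $\delta>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\delta$ of the clauses. This holds when each of the $n$ variables occurs in five clauses and each clause has three distinct variables [15].

Join the depot to a vertex for each literal, and join each literal to its clauses. Give each clause vertex a required pendant street of travel time 1. Variable $i$ owns the slot $[22(i-1),22i)$, and $T=22n$. The depot streets of its two literals take time 1 in the first and last unit of the slot. Their clause streets take time 1 in the middle 20 units. At all other times these streets are *slow* and take time $\lambda$.

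Given a satisfying assignment, the postman visits the true literal in each slot and services its clauses. Hence $\mathrm{OPT}\le T$.

Conversely, a tour of speed $\sigma$ finishing by $T$ makes at most $\sigma T/\lambda$ slow traversals. Call a slot *spoiled* if the tour enters fast clause streets of both its literals. It must then enter a slow street in between. In each unspoiled slot, make true the literal whose fast clause streets were used, if any.

Every violated clause is reached by a slow street or in a spoiled slot. A spoiled slot accounts for at most five clauses. In the negative case this gives $5\delta n/3\le6\sigma T/\lambda$, so $\sigma>\delta\lambda/80$. $\square$

**Table 1.** Resources needed to match $\mathrm{OPT}$ in polynomial time, for fixed $\lambda$ or $H$, if $\mathcal P\ne\mathcal{NP}$

| Networks | Resource | Amount |
|---|---|---|
| Two-way, fixed number of phases | speed of one postman | $\Theta(\log\lambda)$ |
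| Two-way, any number of phases | speed of one postman | $\Theta(\lambda)$ |
| Directed, $H$ common intervals | postmen of speed 1 | $\Theta(H)$ |

## 5 Application in Scheduling with Time Dependent Processing Times

In the model of [1], vertices are machine states, jobs are required arcs, and the other arcs are set-up transitions. Suppose that transitions are symmetric and that all durations are nondecreasing in the starting time, with fluctuation $\lambda$. Suppose also that, at any time, the machine can switch between the end states of a job at least as quickly as it can process the job.

Add an opposite arc to each job. Any use of that arc, and any repetition of a job, can be replaced by a transition, so the optimum is unchanged. By Theorem 1, for fixed $\lambda$, one can schedule in polynomial time a machine that is $O(\log\lambda)$ times faster so that it completes all jobs and returns to its initial state within the optimal time.

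The proof of case (b) of Theorem 3 uses only the pendant streets as required arcs. Regard a round trip along each of them as a job. Then $\Omega(\log\lambda)$ is necessary, unless $\mathcal P=\mathcal{NP}$, even if all jobs have the same constant processing time and only the set-ups deteriorate.

## 6 Conclusions

On two-way networks with a fixed number of phases, the speed-up needed to match the optimal postman in polynomial time is logarithmic in the fluctuation. With arbitrarily many phases it is linear. The results are asymptotic, and the constants have not been optimized. Two questions are left open. Does Theorem 1 hold for a single postman on directed networks? Can the exponent of its running time be made independent of $\lambda$?

## Appendix A: Logarithmic Speed-Up on Two-Way Networks

Fix an integer $T\ge1$, cut the phases off at $T$, and put $\Lambda=8P\lambda$. We give an algorithm that either fails or returns a tour of speed $O(\log\Lambda)$ that contains $A_R$ and finishes by $T$. It does not fail if $\mathrm{OPT}\le T$. Binary search on $T$ then gives Theorem 1. In the analysis, $Q$ is an optimal tour and $\mathrm{OPT}\le T$.

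### A.1 Zones and Skeletons

The *pivot* of a phase is its left end if it is deteriorating, and its right end otherwise. Cut a phase of length $L$ at distances $L/2,L/4,\dots,L/2^m$ from the pivot, where $m=\lceil\log L\rceil$. The resulting half-open intervals $I_h$ are the *zones*, and $B_h$ denotes the length of $I_h$. We have:

**(Z)** The zones of one phase that have length at most $b$ fill an interval of length at most $2b$ next to the pivot.

The *window* $J_h$ is the image of $I_h$ under the contraction of ratio $1/2$ about the pivot. The windows are disjoint, lie in $[0,T)$, and occur in the same order as the zones.

Put $c(a)=\min_tD_a(t)$ and $c_h(a)=\min_{t\in I_h}D_a(t)$. Then
$$c\le c_h\le\lambda c,\qquad D_a(t)\le c_h(a)\quad\text{for }t\in J_h. \tag{1}$$
Indeed, $J_h$ lies between $I_h$ and the pivot, unless $I_h$ touches the pivot. In that case $B_h\le1$, $J_h\subseteq I_h$, and all travel times are constant on $I_h$. Let $d$ be the distance under $c$, where an arc is identified with its tail.

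Let $R_h$ be the set of required arcs that $Q$ first enters during $I_h$. A zone is *active* if $R_h\ne\emptyset$. Its *anchor* $e_h$ is the last entered arc of $R_h$, and its *root* $s_h$ is the tail of $e_h$. We use the following observation.

**(W)** Consider the required arcs first entered during an interval $I$. The part of $Q$ between the first and the last of these entries contains all their tails, and all these arcs except the last. Its $c$-length is at most $|I|$. If $I=I_h$, its $c_h$-length is at most $B_h$.

A *skeleton* selects some zones and an arc $e_h$, with tail $s_h$, for each of them. Let $[l_h,u_h]$ be the middle third of $J_h$, which has length $B_h/6$. The skeleton is *feasible* if the following trips are possible at speed 6:

- from $v_0$ at time 0 to the first root $s_h$ by time $l_h$;
- from each root $s_h$ at time $u_h$, through $e_h$, to the next root $s_{h'}$ by time $l_{h'}$;
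- from the last root $s_h$ at time $u_h$, through $e_h$, to $v_0$ by time $T$.

Each trip is checked by one earliest arrival computation.

**Lemma 1.** *The anchors of $Q$ form a feasible skeleton.*

*Proof.* Let $h,h'$ be consecutive active zones. Define an increasing map $\varphi$, linear on each zone, as follows. It sends $I_h$ onto the last third of $J_h$, sends $I_{h'}$ onto the first third of $J_{h'}$, and sends each zone between them onto its window. Then $\varphi(y)-\varphi(x)\ge(y-x)/6$ for $x\le y$.

Follow $Q$ from $e_h$ to $s_{h'}$. If $Q$ enters $a$ at time $x$ and the next arc at time $y$, enter $a$ at time $\varphi(x)$. By (1), this takes time at most
$$D_a(\varphi(x))/6\le D_a(x)/6\le\varphi(y)-\varphi(x).$$
The first and last trips are handled in the same way, with $\varphi(T)=T$. $\square$

### A.2 The Scale of a Required Arc

Let $p$ range over the phases that have an active zone. Let $x_p$ be the root of the active zone of $p$ nearest to the pivot. By (Z) and (W),
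$$d(x_p,a)\le2B_h\quad\text{if $h$ belongs to phase $p$ and $a\in R_h$.} \tag{2}$$

Among the zones $g$ for which some $b\in R_g$ has $d(x_p,b)\le B_g/\Lambda$, let $g_p$ be a longest one. The zone defining $x_p$ qualifies, so $g_p$ exists. Put $\beta_p=B_{g_p}$. The *scale* of $a\in A_R$ is
$$\rho(a)=\max\Big(\min_pd(x_p,a),\ \max\{\beta_p:d(x_p,a)\le\beta_p/\Lambda\}\Big),$$
where $\max\emptyset=0$. It is positive and depends only on the vertices $x_p$ and the numbers $\beta_p$.

**Lemma 2.** *There are a set $E$ of at most $P^2$ anchors and, for each active zone $h$, a closed walk $C_h$ through $s_h$ of $c_h$-length at most $3B_h$, with the following property. Each $a\in A_R\setminus E$ is the anchor $e_h$, or lies on $C_h$, for some $h$ with*
$$\rho(a)/\Lambda\le B_h\le\Lambda\rho(a).$$

*Proof.* Initially, let $C_h$ be the walk (W) of zone $h$, traversed in both directions. Its $c_h$-length is at most $2B_h$.

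Take $a\in R_h$, and let $p$ attain $r=\min_pd(x_p,a)$. If $r>B_h/\Lambda$, then $\rho(a)>B_h/\Lambda$. Otherwise $\beta_p\ge B_h$ by the choice of $g_p$. Then $r\le\beta_p/\Lambda$, and so $\rho(a)\ge B_h$. Thus $B_h\le\Lambda\rho(a)$ in both cases. If also $B_h\ge\rho(a)/\Lambda$, nothing more is needed for $a$.

Suppose instead that $B_h<\rho(a)/\Lambda$. By (2), $r<\rho(a)$. Hence $\rho(a)=B_g$ for some $g=g_{p'}$ with $d(x_{p'},a)\le B_g/\Lambda$. The tail of $a$ is therefore within distance $2B_g/\Lambda$ of $C_g$. We *hand* $a$ to zone $g$.

Fix such a zone $g$ and a phase that hands arcs to it. These arcs come from zones shorter than $B_g/\Lambda$, which fill an interval of length at most $2B_g/\Lambda$. Apply (W) to this interval. The last required arc first entered in it is an anchor, which we put in $E$. All the others lie on a walk of $c$-length at most $2B_g/\Lambda$, and this walk comes within distance $2B_g/\Lambda$ of the initial $C_g$.

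Add to $C_g$ a detour that reaches this walk, traverses it in both directions, and returns. Its $c_g$-length is at most $8\lambda B_g/\Lambda=B_g/P$. Each zone receives at most $P$ detours, and there are at most $P$ zones $g_{p'}$. $\square$

For each integer $j$, define
$$U_j=\{a\in A_R\setminus E:\Lambda^j\le\rho(a)<\Lambda^{j+1}\},\qquad Z_j=\{h:\Lambda^{j-1}\le B_h<\Lambda^{j+2}\}.$$
Lemma 2 assigns each arc of $U_j$ to a zone of $Z_j$. Each zone belongs to three of the sets $Z_j$. Each $Z_j$ has $O(P\log\Lambda)$ zones, and their total length is at most $2P\Lambda^{j+2}$ by (Z).

### A.3 Covering One Scale

We use the following result on rooted orienteering [12]. There are a constant $\gamma$ and a polynomial algorithm that, given an undirected graph with lengths and nonnegative vertex prizes, a root and a budget, finds a walk from the root within the budget that collects at least $1/\gamma$ of the optimal prize. Arbitrary prizes are handled by scaling, as in [17, Lemma 4]. Put $\mu=\lceil5(\gamma+1)\ln\Lambda\rceil$.

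**Lemma 3.** *Let roots $s_h$ be given for the zones of a set $Z\subseteq Z_j$. Suppose a given set $U$ of arcs is covered by some closed walks $C_h$ through $s_h$ of $c_h$-length at most $3B_h$, for $h\in Z$. Then one can find in polynomial time closed walks through $s_h$ of $c_h$-length at most $(12\mu+2)B_h$ that cover $U$.*

*Proof.* Form the complete graph on $U\cup\{o\}$, with weight $d(a,b)$ on the edge $ab$ and weight $\min_hd(s_h,a)$ on the edge $oa$. Compute a minimum spanning tree $F$ rooted at $o$. Let the prize $\pi(a)$ be $c(a)$ plus the weight of the edge from $a$ to its parent.

The walks $C_h$ bound both the weight of $F$ and $c(U)$ by $3\sum_{h\in Z}B_h$. Hence $\pi(U)\le12P\Lambda^{j+2}$.

Perform $\mu$ rounds, treating each $h\in Z$ once per round. Subdivide every street by a midpoint that carries the prizes of its uncovered arcs. Run the orienteering algorithm with lengths $c_h$, root $s_h$ and budget $3B_h$. The streets whose midpoints are visited form a connected subgraph at $s_h$ of length at most $6B_h$. Traverse them in both directions, at a cost of at most $12B_h$.

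Suppose a round starts with uncovered prize $X$ and collects $Y$. Zone $h$ collects at least $1/\gamma$ of the prize on $C_h$ that remains uncovered at the end of the round. Summing over $h$ gives $Y\ge(X-Y)/\gamma$, that is, $Y\ge X/(\gamma+1)$. So the set $U'$ left after all rounds satisfies
$$\pi(U')\le\Lambda^{-5}\pi(U)\le\Lambda^{j-1}/\lambda.$$

The edges of $F$ from the arcs of $U'$ to their parents form subtrees. Each is attached to a covered arc or, through $o$, to a root $s_h$. Traverse each subtree twice along shortest paths, and traverse each arc of $U'$ there and back. Insert these detours into the walks at their points of attachment. Their total $c$-length is at most $2\pi(U')$. Thus they add at most $2\Lambda^{j-1}\le2B_h$ to the $c_h$-length in any zone. $\square$

### A.4 Proof of Theorem 1

Enumerate the following data:

- the phases with an active zone, together with $x_p$ and $\beta_p$;
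- the set $E$, together with the zone of each of its arcs;
- the first and last active zone of each phase, together with their anchors.

There are $N^{O(P^2)}$ possibilities, since each $\beta_p$ is a zone length. Each possibility determines the sets $U_j$.

Given a skeleton, apply the algorithm of Lemma 3 to its selected zones in $Z_j$ and to the set $U_j$ minus the arcs $e_h$ of those zones. Say that scale $j$ *passes* if the output covers this set within the stated lengths. Call the skeleton *good* if it agrees with the enumerated data, is feasible, and passes every scale. By Lemmas 1–3, the anchors of $Q$ form a good skeleton for the data of $Q$.

A good skeleton can be found by dynamic programming over increasing $j$, of which polynomially many values matter. A state records the choices on $Z_j$. For each phase it also records, with its arc, the selected zone farthest from the pivot among those shorter than $\Lambda^{j-1}$.

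These states suffice. The test for scale $j$ involves only $Z_j$. A trip within a phase joins two selected zones that are consecutive in the order of distance from the pivot. All other trips involve only enumerated zones. There are $N^{O(P\log\Lambda)}$ states, which gives the claimed running time.

Finally, take a good skeleton and put $\sigma=18(12\mu+2)=O(\log\Lambda)$. A selected zone receives closed walks from at most three scales, of total $c_h$-length at most $\sigma B_h/6$. By (1), they can be performed at speed $\sigma$ during $[l_h,u_h]$. The trips of the skeleton join these periods and service all its arcs, including $E$. The resulting tour contains $A_R$ and finishes by $T$. $\square$

## Appendix B: The Fleet Size on Directed Networks

We use two known results.

- In an Eulerian directed multigraph, the arcs at any vertex $z$ can be split off in pairs, replacing $(u,z),(z,v)$ by $(u,v)$, without decreasing the minimum cut between any two other vertices [18].
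- For a constant $\alpha$, one can find in polynomial time a Hamiltonian cycle in a directed metric whose cost is at most $\alpha$ times the Held–Karp bound [19]. This bound is the least cost of a circulation that sends at least one unit into every nonempty proper vertex set.

*Proof of Theorem 2.* Fix an optimal tour $Q$ and one common interval. Let $s=a_1,\dots,a_r=t$ be the required arcs that $Q$ first enters in this interval, in order. Intervals with $r=0$ are ignored.

For distinct arcs $a,b$, let $d(a,b)$ be the least time from entering $a$ to entering $b$ under the travel times of this interval. Put $d(a,a)=0$. This is a directed metric. Let $L=\sum_id(a_i,a_{i+1})$. Any sequence from $s$ to $t$ of length at most $L$ can replace this part of $Q$, by entering $s$ and $t$ at the same times as $Q$ does.

Let $f_i$ be the length of $a_1,\dots,a_i$ minus $d(s,a_i)$. Let $f'_i$ be the length of $a_i,\dots,a_r$ minus $d(a_i,t)$. Then $f$ is nondecreasing, $f'$ is nonincreasing, and
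$$d(s,a_i)+d(a_i,t)+f_i+f'_i=L.$$
Let $m$ be the last index with $f_m\le f_m'$. Split the sequence into two *halves*, $a_1,\dots,a_m$ and $a_{m+1},\dots,a_r$. We describe the first. The second, if nonempty, is treated in the same way with directions reversed and $f'_{m+1}$ in place of $f_m$.

Every $i\le m$ satisfies $d(s,a_i)+d(a_i,t)\le L-f_m$. Guess $s$, $t$, and the arc $z$ of the half that maximizes this sum. Guess also the largest power of two $\theta\le f_m$, taking $\theta=1/2$ if $f_m=0$. Define
$$X=\{a\in A_R:d(s,a)+d(a,t)\le d(s,z)+d(z,t)\},$$
$$w(a,b)=d(s,a)+d(a,b)-d(s,b).$$
Then $w$ is an integer directed metric, and the half has $w$-length $f_m<2\theta$.

Call a sequence in $X$ of $w$-length less than $\theta$ a *piece*. Its $w$-length is at most $f_m$. If a piece ends at $b$, putting $s$ before it and $t$ after it gives $d$-length at most $f_m+d(s,b)+d(b,t)\le L$. So every piece can be serviced without delaying $Q$.

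Add a point $o$, and set $w'(o,a)=0$, $w'(a,o)=\theta$ and $w'(a,b)=\min\{w(a,b),\theta\}$. This is again a directed metric. The half gives a cycle through $o$ of $w'$-length at most $3\theta$.

Index the at most $2H$ halves by $g$. Seek nonnegative circulations $x^g$ on $X_g\cup\{o\}$ and numbers $y_a^g\ge0$, for $a\in X_g$, with
$$w_g'(x^g)\le3\theta_g,\qquad x^g(\delta^-(S))\ge y_a^g\quad(a\in S\subseteq X_g),\qquad\sum_gy_a^g\ge1\quad(a\in A_R).$$
This linear program can be solved in polynomial time, and it is feasible for the correct guesses. The sets $Y_g=\{a:y_a^g\ge1/(2H)\}$ cover $A_R$.

Scale $2Hx^g$ to an integer circulation, split off all points outside $Y_g\cup\{o\}$, and scale back. This shows that the Held–Karp bound on $Y_g\cup\{o\}$ is at most $6H\theta_g$. We therefore obtain a cycle of $w_g'$-length at most $6\alpha H\theta_g$. Group its points by the integer part of their distance from $o$ along the cycle, divided by $\theta_g$. This partitions $Y_g$ into at most $6\alpha H+1$ pieces.

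Each interval now has $O(H)$ pieces. Give its $i$th piece to postman $i$. Compute each postman's earliest tour through his pieces, in the order of the intervals. For the correct guesses, all these tours finish by $\mathrm{OPT}$. Among the $N^{O(H)}$ guesses, return the fleet that finishes first. $\square$

## Appendix C: The Logarithmic Lower Bound

### C.1 A List Covering Problem

Let $q\ge2$ be even and $[q]=\{1,\dots,q\}$. A *clause* is a triple $((x_1,S_1),(x_2,S_2),(x_3,S_3))$, where the $x_i$ are variables and $S_i\subseteq[q]$ has size $q/2$. Lists $L(x)\subseteq[q]$ *hit* the clause if $L(x_i)\cap S_i\ne\emptyset$ for some $i$. Otherwise they *miss* it.

**Lemma 4.** *For each even $q$ there is an integer $\Delta$ with $2^q\le\Delta\le2^{O(q)}$ for which the following holds. Given clauses on $n$ variables, where $q$ divides $n$ and each variable occurs at most $\Delta$ times, it is $\mathcal{NP}$-hard to distinguish two cases:*

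*(a) some lists hit all clauses, and each value belongs to at most $2n/q$ of them;*

*(b) all lists that hit all clauses have total size greater than $qn/36$.*

The proof uses Håstad's three-query test [22] on nonnegative functions, as is done for hypergraph covering in [23]. It then reduces the degrees with expanders, in the manner of [24].

*Proof.* We start from Label Cover [20,21]. An instance is a bipartite graph with a map $\pi_{uv}:[R]\to[R]$ on each edge. A labelling satisfies $uv$ if $\pi_{uv}$ sends the label of $v$ to that of $u$. For every $s>0$ there is an $R$ such that it is $\mathcal{NP}$-hard to distinguish satisfiable instances from those in which at most a fraction $s$ of the edges can be satisfied.

Put $\eta=2^{-4q-8}$. For some $K=\eta^{-O(1)}$ and every $r$, one can construct a $K$-regular bipartite multigraph on $r+r$ vertices with normalized second singular value at most $\eta$. It is obtained by powering constant-degree expanders [25]. We may take $K^3\ge2^q$. Set
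$$\Delta=K^3,\qquad\varepsilon=1/(q\Delta),\qquad s=\varepsilon\,2^{-6q-10}.$$

*Construction.* The *base variables* are the pairs $(w,g)$, where $w$ is a vertex and $g:[R]\to[q]$. Identify subsets of $[R]$ with vectors in $\{0,1\}^R$. A random base clause is drawn as follows.

1. Choose a uniform edge $uv$, and write $\pi=\pi_{uv}$.
2. Choose uniform $X_1,X_2\in\{0,1\}^R$. Put $X_3(j)=1+X_1(\pi(j))+X_2(j)+\xi_j\pmod2$, where the bits $\xi_j$ are independently 1 with probability $\varepsilon$.
3. Independently for each $i$, choose a uniform $S_i$ of size $q/2$, and a uniform $g_i$ subject to $g_i^{-1}(S_i)=X_i$.
4. Use the variables $(u,g_1),(v,g_2),(v,g_3)$ with the sets $S_1,S_2,S_3$.

Given the edge, each $X_i$ is uniform. Hence $g_i$ is uniform and independent of $S_i$. Represent this distribution by a list of polynomially many base clauses, with repetitions.

Replace each base variable with $r$ occurrences by $r$ *copies*, and join its occurrences to its copies by the expander above. Replace each base clause by $K^3$ clauses, one for each choice of an expander edge at each of its three occurrences. The $n$ copies are the final variables. Each occurs $\Delta$ times, and there are $\Delta n/3$ clauses. The number of copies of $(w,g)$ does not depend on $g$.

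*Completeness.* Take a satisfying labelling. Give each copy of $(w,g)$ the single value that $g$ assigns to the label of $w$. Each value is used exactly $n/q$ times, so $q$ divides $n$. A clause can be missed only if $\xi_j=1$ for the label $j$ of $v$. Thus at most $\varepsilon\Delta n/3\le n/q$ clauses are missed. Adding one list entry for each of them gives (a).

*Soundness.* Suppose that at most a fraction $s$ of the edges can be satisfied, and take lists of total size at most $qn/36$. We show that they miss a clause.

Let $\phi(x,S)$ be the fraction of copies of the base variable $x$ whose lists are disjoint from $S$. For an occurrence $o$ of $x$, let $\psi(o,S)$ be the same fraction among the neighbours of $o$. For fixed $x$ and $S$, expansion bounds the mean of $(\psi(o,S)-\phi(x,S))^2$ by $\eta^2$. There are at most $2^q$ sets $S$. So, if $S_o$ is the set attached to $o$, the mean of $|\psi(o,S_o)-\phi(x,S_o)|$ over all occurrences is at most $2^{q/2}\eta$. The fraction of missed clauses is therefore at least
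$$\mathbb E\prod_{i=1}^3\phi(x_i,S_i)-3\cdot2^{q/2}\eta\ \ge\ \mathbb E\big[f_u(X_1)f_v(X_2)f_v(X_3)\big]-2^{-3q-6}. \tag{3}$$
Here $f_w(X)\in[0,1]$ is the mean of $\phi((w,g),S)$ when $S$ and $g$ are drawn as in step 3 with $g^{-1}(S)=X$.

For $\beta\subseteq[R]$, let $\pi_2(\beta)$ be the set of labels with an odd number of preimages in $\beta$. Fourier expansion shows that the last expectation equals
$$\mathbb E_{uv}\sum_\beta\hat f_u(\pi_2(\beta))\,\hat f_v(\beta)^2\,(2\varepsilon-1)^{|\beta|}. \tag{4}$$
If $\pi_2(\beta)=\emptyset$, then $|\beta|$ is even and the term is nonnegative.

Consider the term $\beta=\emptyset$. Call a copy *heavy* if its list has more than $q/2$ values. At most $n/18$ copies are heavy. The two sides of the graph have $n/3$ and $2n/3$ copies, and the copies of a vertex are proportional in number to its degree. By Markov's inequality, with probability at least $1-1/3-1/6=1/2$ over $uv$, at most half of the copies of $u$ and at most half of those of $v$ are heavy.

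A list that is not heavy is disjoint from at least one set $S$ of size $q/2$. For the edges just described, both $\hat f_u(\emptyset)$ and $\hat f_v(\emptyset)$ are thus at least $2^{-q-1}$. So $\beta=\emptyset$ contributes at least $2^{-3q-4}$ to (4).

To bound the remaining terms, label the vertices at random. Each $w$ chooses a nonempty set $\beta$ with probability $\hat f_w(\beta)^2$, and then a uniform label in $\beta$. With the remaining probability it takes an arbitrary label. The expected fraction of satisfied edges is at most $s$, which gives
$$\mathbb E_{uv}\sum_{\pi_2(\beta)\ne\emptyset}\hat f_u(\pi_2(\beta))^2\hat f_v(\beta)^2/|\beta|\le s.$$
We have $(1-2\varepsilon)^{2|\beta|}\le1/(4\varepsilon|\beta|)$ and $\sum_\beta\hat f_v(\beta)^2\le1$. By Cauchy–Schwarz, the terms of (4) with $\pi_2(\beta)\ne\emptyset$ total at most $\sqrt{s/(4\varepsilon)}=2^{-3q-6}$ in absolute value. Hence (3) is at least $2^{-3q-5}>0$, which proves (b). $\square$

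### C.2 Proof of Theorem 3

Take an instance from Lemma 4, and put $\ell=12q\Delta$. For $i\in\{1,2,3\}$ and $a\in[q]$, define
$$w_{i,a}=4^aW_i,\qquad W_1=\Delta\ell,\qquad W_{i+1}=\Delta w_{i,q}.$$
In lexicographic order, each $w_{i,a}$ is at least four times the preceding one. The largest is $\bar w=\Delta^34^{3q}\ell\le2^{Cq}$, for an absolute constant $C\ge6$. Given a large $\lambda$, choose $q=2\lfloor\log\lambda/(4C)\rfloor$. Then $\bar w^2\le\lambda$ and $3q+2\le\log\lambda$.

*The network.* Each clause has a vertex, which carries a pendant street of constant travel time $\ell$. For each position $i$, variable $x$ and value $a$, consider the clauses with $x_i=x$ and $a\in S_i$. If there are any, build a tree $\Gamma(i,x,a)$ as follows.

- For $1\le b\le a$, create a node of *level* $b$ for each value of $S_i\cap[b,a]$ among these clauses.
- Join the unique node of level $a$ to the depot by a street of nominal length $w_{i,a}$.
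- For $b<a$, join each node of level $b$ to the corresponding node of level $b+1$ by a street of nominal length $w_{i,b}$.
- Join each of these clauses to its node of level 1 by a street of nominal length $W_i/\Delta$.

Different trees share only the depot and clause vertices. Level $b$ has at most $2^{a-b}$ nodes, and $\ell\le W_i/\Delta$. So the nominal length of the tree, including the pendant streets of its clauses, is at most
$$\sum_{b=1}^a2^{a-b}4^bW_i+2W_i\le2w_{i,a}. \tag{5}$$
There are at most $3qn(2^q+\Delta)\le\ell n/2$ tree streets in all.

Time begins with an *initial period* of length $\ell n$. It is followed by periods $(i,a)$ of length $8(n/q)w_{i,a}$, in lexicographic order. Let $T$ be the end of the last period, so that $T\le7n\bar w$.

A street of $\Gamma(i,x,a)$ takes time 1 in the initial period. It then takes its nominal length until the end of period $(i,a)$, and time $\lambda$ afterwards. All arcs are required. The network has all the properties stated in the theorem.

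*Case (a).* In the initial period, traverse all tree streets in both directions. In period $(i,a)$, tour each tree $\Gamma(i,x,a)$ with $a\in L(x)$, together with its pendant streets. By (5), this takes time at most $(2n/q)\cdot4w_{i,a}$, which is the length of the period. Every clause is hit, so every pendant street is serviced. Hence $\mathrm{OPT}\le T$.

*Case (b).* Suppose that $k$ tours of speed $\sigma$ service all pendant streets by time $\sqrt\lambda\,T$. We turn them into lists that hit all clauses.

In period $(i,a)$, call a street *short* if its current travel time is less than $w_{i,a}$. Pendant streets are short. Trees of earlier periods have no short streets, and neither do trees of positions $i'>i$. In a tree $\Gamma(i,x,a')$ with $a'\ge a$, the short streets are exactly those below the nodes of level $a$.

The clauses below one such node agree on $x_i$ and on $S_i\cap[a,a']$, and this set contains $a'$. They therefore agree on the pair
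$$\big(x_i,\ \min(S_i\cap[a,q])\big).$$
This pair depends only on the clause and the period. So it is constant on each connected component of short streets that contains more than one clause. Consequently, one list entry hits all the clauses of a component.

During the period, one postman enters streets that are not short at most $8\sigma n/q+1$ times. The pendant streets that he enters thus lie in at most $8\sigma n/q+2$ components. Over the $3q$ periods, they require at most $24\sigma n+6q$ list entries.

In the initial period he enters at most $\sigma n+1$ pendant streets. After time $T$, all tree streets take time $\lambda$, so he enters the pendant streets of at most $\sigma T/\sqrt\lambda+2\le7\sigma n+2$ clauses. Use one list entry for each of these.

Since $n\ge q\geq2$, each postman contributes at most $32\sigma n+6q+3\le40\sigma n$ entries. The resulting lists hit all clauses, so Lemma 4(b) gives $40k\sigma n>qn/36$. Thus $k\sigma>q/1440$, which exceeds $\kappa\log\lambda$ for a suitable absolute $\kappa>0$ and all large $\lambda$. $\square$
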